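# A COUNTING PROOF OF RAPID CONVERGENCE FOR MARKOV CHAINS USED IN TESTS OF GENETIC EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

Lazzeroni and Lange introduced two Markov chains for exact tests of genetic equilibrium. Their main result is that, for $n$ observations on $J$ loci, the chains have strong stationary times of length $[(J-1)n\ln n]/2+O(n)$ and $Jn\ln n+O(n)$, with explicit asymptotic bounds on the means and tails. Their argument imports a stopping rule for random transpositions that was later found to be flawed. We give a short, self-contained proof that randomized strong stationary times obeying these bounds exist for the original discrete-time chains. The proof uses one count of colorings and an interpolation formula. It needs no marking scheme, irreducible characters, coupling or large deviations. The displayed constants in the tail bounds improve, although the constants implicit in the error terms are large.

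*AMS subject classifications.* 60J10, 62P10, 65C05.

*Key words and phrases.* Strong stationary time, separation distance, random transpositions, linkage equilibrium, divided differences.

**1. Introduction.** Exact tests of Hardy–Weinberg and linkage equilibrium compare an observed contingency table with random tables having the same allele totals. Lazzeroni and Lange (1997) generate such tables by repeatedly choosing a locus and exchanging two of its genes. Their main result, inequalities (13)–(16) of their paper, bounds the mean and tail of a strong stationary time for each of two such chains. These bounds in turn control the distance from stationarity and the bias and variance of estimated $p$-values.

The difficulty lies in a single locus, where the genes undergo random transpositions. Diaconis and Shahshahani (1981) used representation theory to show that $m$ objects mix in $(m\ln m)/2+O(m)$ transpositions. Other approaches to the cutoff use coupling [Berestycki, Schramm and Zeitouni (2011)] or curvature [Pedrotti and Salez (2025)]. All of these concern variation distance. A stationary time requires more, namely a lower bound on the probability of every permutation.

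For this Lazzeroni and Lange rely on a checking rule of Matthews (1988), whose proof contains an error [White (2019)]. In fact the rule does not give a strong stationary time, as we verify in the Appendix. Their result must therefore be read as asserting that some strong stationary time satisfies the stated bounds.

The closest earlier work is the replacement rule of White (2019), from which Francis and Nestoridi (2026) take the upper bound in their separation profile. White maintains several uniformly shuffled blocks and passes cycles from smaller blocks to larger ones. He justifies the transfers by a detailed calculation with partitions and then analyzes two phases of growth. His construction is for the walk that stays in place with probability $1/2$, which he relates to the usual walk by a brief comparison of step counts. The walk needed here stays in place with probability only $1/m$.

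We keep White's idea of shuffled blocks but dispense with the transfer rule and the phases of growth. The blocks enter only through a linear identity, and the mean number of fixed points shows how much weight has reached the final block. Truncating the power $x^t$ at zero overcomes the shortage of holding probability.

Section 2 defines the chains. Section 3 contains the counting, and Section 4 deduces a pointwise bound for one locus. Section 5 proves the main theorem, and Section 6 comments on the size of the constants. Two routine numerical comparisons are left to the Appendix.

**2. Tableaus and tables.** Write the sampled chromosomes as the rows of a tableau with one column per locus, and give every gene a distinct label. The tableau has $m$ rows, and $d$ of its columns are active. A step of the *uniform chain* $\mathbf W_s$ chooses an active column uniformly, chooses two rows uniformly and independently, and exchanges the two genes so located. There are two cases:

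- For the *haplotype chain*, $(d,m)=(J-1,n)$, and the table counts the haplotypes of the rows.
- For the *genotype chain*, $(d,m)=(J,2n)$, and the table counts the multilocus genotypes of $n$ fixed disjoint pairs of rows.

Let $\mu^s$ be the distribution of the table after $s$ steps, and let $\mu$ be its null distribution given the allele totals. Under the null hypothesis the alleles in the tableau are independent, and they are identically distributed within each column. Given the totals, the columns are therefore independent uniform rearrangements. For haplotypes one column can be held fixed, since permuting whole rows does not change the table. In both cases the uniform distribution on the $(m!)^d$ states of the uniform chain induces $\mu$.

A stopping time $U$, which may use auxiliary randomization, is *strongly stationary* if $\Pr(\mathbf W_s=w,\,U\le s)$ does not depend on $w$, for every $s$. In that case $\mu^s\ge \Pr(U\le s)\,\mu$, so the variation distance satisfies $\|\mu^s-\mu\|\le\Pr(U>s)$.

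**3. Colorings of cycles.** Consider one column with $m\ge2$ genes. Its transition operator acts on functions of a permutation $\sigma$ by

$$
Pu(\sigma)=\frac1m\,u(\sigma)+\frac{2}{m^2}\sum_\tau u(\sigma\tau), \tag{1}
$$

where $\tau$ ranges over the transpositions. The operator $P$ is symmetric for the inner product $\langle u,v\rangle=\sum_\sigma u(\sigma)v(\sigma)/m!$. All densities below are relative to the uniform distribution. If $\delta$ equals $m!$ at the identity and $0$ elsewhere, then $P^t\delta$ is the density after $t$ steps.

A *type* is a vector $\lambda=(\lambda_1,\dots,\lambda_m)$ of nonnegative integers with sum $m$. A coloring of $\{1,\dots,m\}$ has type $\lambda$ if it uses each color $i$ exactly $\lambda_i$ times. Define

$$
u_\lambda(\sigma)=\text{number of colorings of type }\lambda\text{ that are constant on each cycle of }\sigma .
$$

Thus $u_{(1,\dots,1)}=\delta$, and $u_\lambda=1$ if only one color is used. The function $F=u_{(m-1,1,0,\dots,0)}$ counts fixed points.

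In general, $u_\lambda$ is the density of the permutation obtained by choosing a coloring of type $\lambda$ uniformly and then shuffling each color class uniformly. Each nonempty class contributes one fixed point on average. Hence, if $\ell(\lambda)$ is the number of colors used,

$$
\langle u_\lambda,1\rangle=1,\qquad \langle u_\lambda,F\rangle=\ell(\lambda). \tag{2}
$$

For each unordered pair of colors $\{i,j\}$, choose the names so that $a=\lambda_i\ge\lambda_j=b$, breaking ties by index. A *move* $\lambda\to\lambda'$ replaces $(a,b)$ by $(a+b-k,\,k)$ for some $0\le k<b$. We give it the positive weight $q(\lambda,\lambda')=2(a+b-2k)/m^2$.

The next identity is a linear form of White's (2019) merging result. It is also equivalent to the classical triangular action of the cut-and-join operator on monomial symmetric functions [Stanley (1989), Goulden (1994)]. We prove it by a direct count.

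PROPOSITION 1. *For every type $\lambda$,*

$$
Pu_\lambda=\beta_\lambda u_\lambda+\sum_{\lambda\to\lambda'}q(\lambda,\lambda')\,u_{\lambda'}, \tag{3}
$$

*where*

$$
\beta_\lambda=\frac1m+\frac2{m^2}\bigg[\sum_i\binom{\lambda_i}{2}-\sum_{i<j}\min(\lambda_i,\lambda_j)\bigg].
$$

PROOF. The sum $\sum_\tau u_\lambda(\sigma\tau)$ counts pairs consisting of a transposition $\tau$ and a coloring constant on the cycles of $\sigma\tau$. When $\tau$ exchanges points of one color, this is the same as being constant on the cycles of $\sigma$. Such pairs number $\sum_i\binom{\lambda_i}{2}u_\lambda(\sigma)$. Let $N_{ij}(\sigma)$ count the pairs in which $\tau$ exchanges points of distinct colors $i$ and $j$. By (1), it suffices to prove

$$
N_{ij}(\sigma)=\sum_{k<b}(a+b-2k)\,u_{\lambda'}(\sigma)-b\,u_\lambda(\sigma), \tag{4}
$$

where $\lambda'$ is the result of the move determined by $\{i,j\}$ and $k$.

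Here the exchanged points lie in different cycles of $\sigma\tau$. Thus $\tau$ cuts a cycle of $\sigma$ into two nonempty arcs, and the arcs determine $\tau$. Consequently $N_{ij}(\sigma)$ counts the colorings in which one cycle of $\sigma$ consists of an arc of color $i$ and an arc of color $j$, while every other cycle has a single color.

Fix the classes of all colors other than $i$ and $j$. The remaining $a+b$ points form a union $V$ of cycles of $\sigma$. Let $v_k$ count the unions of cycles $A\subseteq V$ with $|A|=k$. The class of color $j$ consists of such a set $A$ with $k<b$, together with an arc of length $b-k$ starting at some $z\in V\setminus A$. There are $\sum_{k<b}(a+b-k)v_k$ candidates $(A,z)$.

A candidate fails exactly when the cycle through $z$ has length at most $b-k$. Adjoining that cycle to $A$ is a bijection from the failures to the pairs $(A',z)$ in which $A'\subseteq V$ is a union of cycles, $|A'|\le b$ and $z\in A'$. So there are $\sum_{k\le b}kv_k$ failures, leaving

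$$
\sum_{k<b}(a+b-2k)v_k-bv_b
$$

colorings. Summing over the classes of the other colors gives (4). □

We also need to know that long sequences of moves carry little weight.

PROPOSITION 2. *Let $\lambda^0=(1,\dots,1)$ and $\varepsilon_t=m!\,m^t/t!$. Then*

$$
\sum_{\lambda^0\to\cdots\to\lambda^t}u_{\lambda^t}(\mathrm{id})\prod_{r=1}^t q(\lambda^{r-1},\lambda^r)\le\varepsilon_t . \tag{5}
$$

PROOF. For a move on classes of sizes $a\ge b$, put

$$
p(\lambda,\lambda')=a\,q(\lambda,\lambda')\,\frac{u_{\lambda'}(\mathrm{id})}{u_\lambda(\mathrm{id})}.
$$

The identity has no cycle to cut, so $N_{ij}(\mathrm{id})=0$. Equation (4) then gives

$$
\sum_{\lambda'}p(\lambda,\lambda')=\sum_{i<j}\frac{2\lambda_i\lambda_j}{m^2}\le1 .
$$

If $a_r$ is the value of $a$ at move $r$, the summand in (5) equals $m!\prod_r[p(\lambda^{r-1},\lambda^r)/a_r]$. It is therefore enough to show that $a_1\cdots a_t\ge t!/m^t$ along every sequence.

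Picture a type as $m$ chips in stacks of heights $\lambda_i$. A move carries chips from the top of a stack of height $b$ onto a stack of height $a\ge b$, so every chip that moves rises. Charge the move to the chip that was at height $b$. When a chip is charged for the $h$th time, it has already risen at least $h-1$ times, and so $a\ge b\ge h$. If the chips receive $t_1,\dots,t_m$ charges in all, then

$$
a_1\cdots a_t\ge t_1!\cdots t_m!\ge t!/m^t
$$

by the multinomial theorem. □

**4. Convergence at a single locus.** If every $\beta_\lambda$ were nonnegative, (3) would define a dual chain in the sense of Diaconis and Fill (1990), and $P^t\delta$ would be a mixture of the $u_\lambda$. However, $\beta_{(1,\dots,1)}=-1+2/m$. We therefore first replace $P^t$ by a function $\phi(P)$, defined by the spectral theorem, for which the signs of the $\beta_\lambda$ do not matter. The expansion used is Newton's interpolation formula, a familiar tool for proving positivity of matrix functions [Micchelli and Willoughby (1979)].

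Let $\mathcal A_t$ be the set of smooth functions $\phi$ on the real line such that $\phi,\phi',\dots,\phi^{(t)}$ are nonnegative and $\phi^{(t)}\le t!$. Put $\theta=1-2/m$.

PROPOSITION 3. *For every $\phi\in\mathcal A_t$ and every permutation $\sigma$,*

$$
\phi(P)\delta(\sigma)\ge\phi(1)-(m-1)\phi(\theta)-4\varepsilon_t . \tag{6}
$$

PROOF. For $t\ge1$, write $\phi(x)=\phi(\beta_\lambda)+\psi(x)(x-\beta_\lambda)$, where

$$
\psi(x)=\int_0^1\phi'\big(\beta_\lambda+y(x-\beta_\lambda)\big)\,dy .
$$

Differentiation under the integral shows that $\psi\in\mathcal A_{t-1}$. By (3),

$$
\phi(P)u_\lambda=\phi(\beta_\lambda)u_\lambda+\sum_{\lambda\to\lambda'}q(\lambda,\lambda')\,\psi(P)u_{\lambda'} .
$$

Starting from $\delta=u_{\lambda^0}$ and iterating $t$ times, we obtain

$$
\phi(P)\delta=c+\sum_{\ell(\lambda)\ge2}c_\lambda u_\lambda+R \tag{7}
$$

with nonnegative constants $c$ and $c_\lambda$. The remainder $R$ is the sum in (5) with each $u_{\lambda^t}(\mathrm{id})$ replaced by $\psi(P)u_{\lambda^t}$. Here $\psi$ depends on the sequence of moves and belongs to $\mathcal A_0$, so $0\le\psi\le1$.

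To bound $R$, let $M_\sigma$ be the permutation matrix by which $\sigma$ acts on the colorings of a type $\lambda$. It has $u_\lambda(\mathrm{id})$ rows and trace $u_\lambda(\sigma)$. The matrix $B=I/m+(2/m^2)\sum_\tau M_\tau$ is symmetric, and

$$
\psi(P)u_\lambda(\sigma)=\operatorname{tr}[M_\sigma\psi(B)] .
$$

For polynomials $\psi$ this follows from (1), and it extends to all $\psi$ by interpolation on the spectra of $P$ and $B$. When $0\le\psi\le1$, the matrix $M_\sigma\psi(B)$ has operator norm at most 1, so its trace is at most $u_\lambda(\mathrm{id})$ in absolute value. Proposition 2 now gives $|R|\le\varepsilon_t$ everywhere.

It remains to estimate $c$. Equation (3) for $\lambda=(m-1,1,0,\dots,0)$ says that $P(F-1)=\theta(F-1)$. By (2), $\langle 1,2-F\rangle=1$, while $\langle u_\lambda,2-F\rangle\le0$ whenever $\ell(\lambda)\ge2$. Taking the inner product of (7) with $2-F=1-(F-1)$ therefore yields

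$$
\phi(1)-(m-1)\phi(\theta)\le c+\varepsilon_t\langle1,2+F\rangle=c+3\varepsilon_t .
$$

Since (7) implies $\phi(P)\delta\ge c-\varepsilon_t$, inequality (6) follows. □

The sign of a permutation lets us return from $\phi(P)$ to $P^t$.

PROPOSITION 4. *For all $m\ge2$, $t\ge0$ and $\sigma$,*

$$
P^t\delta(\sigma)\ge1-m\theta^t-8\varepsilon_t . \tag{8}
$$

*Consequently, there is an absolute constant $C$ such that*

$$
P^t\delta(\sigma)\ge1-(m+C)\theta^t . \tag{9}
$$

PROOF. Both claims are trivial unless $m\theta^t<1$, so assume this. In particular $t\ge1$. Put $x_+=\max(x,0)$ and

$$
\phi_\pm(x)=x_+^t\pm(x-2/m)_+^t .
$$

Let $S$ denote multiplication by $\operatorname{sgn}\sigma$. Then $S\delta=\delta$, and (1) gives $-P=S(P-2/m)S$. Because $x^t=x_+^t+(-1)^t(-x)_+^t$,

$$
P^t\delta=P_+^t\delta+(-1)^tS\,(P-2/m)_+^t\delta .
$$

Thus $P^t\delta(\sigma)$ equals either $\phi_+(P)\delta(\sigma)$ or $\phi_-(P)\delta(\sigma)$.

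The derivatives of $\phi_\pm$ of orders $0,\dots,t-1$ are continuous and nonnegative, and the derivative of order $t$ is a step function with values in $[0,2\,t!]$. Convolving with smooth probability densities whose supports shrink to $0$ exhibits $\phi_\pm/2$ as a pointwise limit of members of $\mathcal A_t$. Inequality (6) involves only finitely many values of $\phi$, so it passes to the limit. Hence, for one choice of sign,

$$
P^t\delta(\sigma)\ge1-(m-1)\theta^t\pm\big[\theta^t-(m-1)(1-4/m)_+^t\big]-8\varepsilon_t .
$$

The bracket lies in $[0,\theta^t]$ because $(1-4/m)_+\le\theta^2$ and $m\theta^t<1$. This proves (8). The elementary comparison of $\varepsilon_t$ with $\theta^t$ that gives (9) appears in Section A.1. □

**5. Stationary times for the two chains.** Let $g=\ln2+\gamma+1\approx2.27$, where $\gamma$ is Euler's constant, and let $C$ be the constant in (9).

THEOREM. *Let $d\ge1$ and $m\ge2$. From any initial tableau, the uniform chain has a randomized strong stationary time $U$, with distribution not depending on that tableau, such that*

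$$
\|\mu^s-\mu\|\le\Pr(U>s)\le d(m+C)\Big(1-\frac{2}{dm}\Big)^s \tag{10}
$$

*for all integers $s\ge0$. Moreover,*

$$
E(U)\le d\bigg[\frac{m-1}{2}(\ln m+g)-\frac14+\frac{d-1}{\sqrt{2d-1}}\,\frac{\pi m}{\sqrt{24}}\bigg]+O\Big(\frac{\ln m}{m}\Big) \tag{11}
$$

*with an absolute implied constant, and for every $c>0$,*

$$
\Pr\bigg[U\ge dm\Big(c+\frac{\ln m+g}{2}\Big)\bigg]\le0.29\,d\,e^{-2c}\Big(1+\frac Cm\Big). \tag{12}
$$

The choice $(d,m)=(J-1,n)$ yields inequalities (13) and (14) of Lazzeroni and Lange (1997), and $(d,m)=(J,2n)$ yields their (15) and (16). Indeed, their mean bounds have a larger quantity in place of $\pi m/\sqrt{24}$, and their tail bounds have $1.81e^{-6c/5}$ in place of $0.29e^{-2c}$. The first sentence of the theorem also supplies the hypotheses on $U$ in their propositions on the variance and bias of sample averages.

PROOF. By relabeling genes, we may start each column at the identity. Condition on the columns chosen in the first $s$ steps, and suppose that column $j$ is chosen $t_j$ times. The columns are then independent, and by (9) their joint density is everywhere at least

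$$
\prod_{j=1}^d\big[1-(m+C)\theta^{t_j}\big]_+\ge1-(m+C)\sum_{j=1}^d\theta^{t_j}.
$$

Each $t_j$ is binomial with parameters $s$ and $1/d$. Averaging shows that $\rho_s=\min_w\Pr(\mathbf W_s=w)$ satisfies

$$
1-(m!)^d\rho_s\le d(m+C)\Big(1-\frac2{dm}\Big)^s .
$$

We now use the construction of Aldous and Diaconis (1987). The transition matrix is doubly stochastic, so $\rho_s$ is nondecreasing. Set $\rho_{-1}=0$. If the chain is at $w$ at step $s$ and has not yet stopped, stop with probability

$$
\frac{\rho_s-\rho_{s-1}}{\Pr(\mathbf W_s=w)-\rho_{s-1}},
$$

interpreting $0/0$ as $0$. By induction, $\Pr(\mathbf W_s=w,\,U\le s)=\rho_s$ for every $w$. Indeed, the claim for $s-1$ and double stochasticity give $\Pr(\mathbf W_s=w,\,U<s)=\rho_{s-1}$, and the rule adds $\rho_s-\rho_{s-1}$. Thus $U$ is strongly stationary, and $\Pr(U>s)=1-(m!)^d\rho_s$ does not depend on the initial tableau. This proves (10).

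For real $x>0$, (10) implies

$$
\Pr(U\ge x)\le d(m+C)e^{-2(x-1)/(dm)} .
$$

Inequality (12) follows because $2/(dm)\le1$ and $e^{1-g}<0.29$. Finally, summing (10) over $s$ gives

$$
\begin{aligned}
E(U)&\le1+\int_0^\infty\min\big\{1,\;d(m+C)e^{-2x/(dm)}\big\}\,dx\\
&\le1+\frac{dm}{2}(\ln m+\ln d+1)+\frac{dC}{2}.
\end{aligned}
$$

Section A.2 checks that this bound implies (11). □

**6. Discussion.** The proof never follows the growth of the shuffled blocks. It shows only that, up to a small remainder, the relevant functions are nonnegative combinations of the densities $u_\lambda$. Every nonuniform $u_\lambda$ has at least one extra fixed point on average. The decay of the single eigenfunction $F-1$ therefore controls the whole distribution, and its eigenvalue $1-2/m$ accounts for the factor $1/2$ in the convergence time.

We have kept Proposition 2 simple at the cost of a very large constant $C$. This does not affect the asymptotic bounds, but for a particular sample one should use the explicit inequality (8). For one column with $m=180$, it takes effect after slightly more than 1000 steps, whereas the leading terms of (11) total about 670. In particular, we do not certify the numerical values of $E(U)$ in the data example of Lazzeroni and Lange, which refer to the checking rule.

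## APPENDIX

**A.1. Inequality (9).** For $m=2$ the walk is uniform after one step, so (9) holds. Suppose $m\ge3$ and $m\theta^t<1$. Then $\theta\ge1/3$ and $\ln(1/\theta)\le2/(m-2)\le6/m$. Hence $m\ln m<6t$, and so $m!\le e^{6t}$. Since $t!\ge(t/e)^t$,

$$
\frac{\varepsilon_t}{\theta^t}\le\Big(\frac{3e^7m}{t}\Big)^t .
$$

The right side exceeds 1 only if $(m\ln m)/6<t<3e^7m$, which leaves finitely many pairs $(m,t)$. Therefore $8\varepsilon_t/\theta^t$ is bounded by an absolute constant $C$, and (8) implies (9).

**A.2. Inequality (11).** For $d\ge1$ we have $\ln d\le0.8\sqrt d$ and

$$
\frac{d-1}{\sqrt{2d-1}}\,\frac{\pi m}{\sqrt{24}}\ge\frac m2\,\frac{\pi}{\sqrt{12}}\,\frac{d-1}{\sqrt d}\ge\frac m2\,(0.9\sqrt d-0.9).
$$

Because $1.9<g<3$, the bracket in (11) exceeds the bound on $E(U)/d$ found in Section 5 by at least

$$
\frac{m\sqrt d}{20}-\frac{\ln m}{2}-\frac C2-3 .
$$

This is positive for all but finitely many pairs $(d,m)$. The term $O(\ln m/m)$ absorbs the exceptions.

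**A.3. Failure of the checking rule.** This section is not used in the proof. Consider the rules in Section 7 of Lazzeroni and Lange (1997) with $d=1$, $m\ge4$ and their lists in lexicographic order. Give an ordered pair of genes weight $+1$ if its members coincide and $-1$ otherwise.

Suppose that $i$ genes are checked. When $i<\lceil m/3\rceil$, the pairs producing a further check have total weight $(m-i)(2-m+i)<0$. When $\lceil m/3\rceil\le i<m$, their total weight is at most $2(m-i)(1-i)<0$. These totals depend only on $i$. Their product is therefore $m^{2m}E[\operatorname{sgn}(\mathbf W_m)1_D]$, where $D$ is the event that checking ends at step $m$. The product is nonzero, so $\mathbf W_m$ is not uniform given $D$. Since checking cannot end earlier, the checking time is not strongly stationary.
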